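\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fulltheorem}{Theorem 2}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{Sharp Corrections of Every Order for\\ the Importance Resampling Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance resampling turns $N$ proposals into one approximate sample from a target distribution. Gideoni and Gal use it as the transition kernel of an evolutionary algorithm, and expand this kernel to first order in $1/N$, pointwise, with error $O(N^{-3/2})$, when the weights have three moments. We expand the kernel to every order and determine exactly when each order exists. An expansion to order $N^{-k}$ holds if and only if the weights have $k+1$ moments. Its error is bounded for every $N$, both pointwise and in total variation, by a truncated moment times a constant depending only on $k$. When the next moment is infinite, this truncated moment gives the exact asymptotic error. In particular, three moments give error $O(N^{-2})$, and error $O(N^{-3/2})$ is equivalent to the weights having tail $O(v^{-5/2})$. We also give an expansion with nonnegative terms which holds to every order with no moment assumption. Its remainder is asymptotically between $\varepsilon^k$ and $(2k-1)!!\,\varepsilon^k$, where $\varepsilon$ is its first correction, and both constants are optimal.
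\end{abstract}

\section{Introduction}
Suppose that a generative model produces $N$ candidates, and that one is kept with probability proportional to its importance weight. What is the distribution of the survivor? It approaches the target as $N$ grows, but candidates are expensive, so it matters how the two differ at a finite batch size.

This procedure is sampling-importance-resampling (SIR) \citep{rubin}. It forms one step of the Distribution Matching Evolution (DME) algorithm of \citet{gg}, whose main theorem gives the $1/N$ correction to the survivor's density at a fixed point. That theorem assumes a third moment of the weights, and leaves an error $O(N^{-3/2})$ whose constant depends on the point, the proposal and the target. Other work gives the first order term for test functions or in total variation under different assumptions \citep{skare,djkw,shin}.

For rare event sampling these restrictions matter. The interesting states are those which the target likes and the model seldom proposes, so they have large weights. One would therefore like bounds which remain valid at such states, and which say something when the weights have few moments.

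In this paper we give such bounds and show that they are sharp. First, we expand the kernel to every order in $1/N$, with a remainder bound whose constant depends only on the order. Next, we find the exact size of the remainder at the order where the moments run out, which yields a necessary and sufficient condition for every polynomial error rate. We then replace the powers of $1/N$ by terms adapted to the weights, obtaining an expansion to every order with no moment assumption. Finally, we apply the results to self-normalized estimators and to the full DME chain.

\section{Preliminaries}
We begin with an exact formula for the kernel and recall its known first order correction. Afterwards we isolate an exponentially small part of the kernel, which appears in all of our pointwise bounds.

\subsection{The Resampling Kernel}
Let $\pi$ be the target density and $p(\cdot|x)$ the proposal density, with respect to a common $\sigma$-finite measure. As in \citet{gg}, both are positive. The current state $x$ is fixed until section \ref{sec:chain}. One step draws $X_1,\dots,X_N$ independently from $p(\cdot|x)$ and returns $X_i$ with probability proportional to $w(X_i)$, where
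\[
w(y)\coloneqq \frac{\pi(y)}{p(y|x)}\in(0,\infty).
\]
Using unnormalized weights gives the same step. Let $W$ be the weight of a draw from the proposal, and $V$ the weight of a draw from the target. Then $\E W=1$ and $\E g(V)=\E[Wg(W)]$ for $g\ge0$. We write
\[
m_j\coloneqq \E V^j=\E W^{j+1},\qquad \varphi(t)\coloneqq\E e^{-tW},\qquad \mu(t)\coloneqq \E e^{-tV}=-\varphi'(t).
\]
Thus $m_0=1$ and $m_1=1+\chi^2$, where $\chi^2=\chi^2(\pi\|p(\cdot|x))$. Below, $W_1,W_2,\dots$ are independent copies of $W$.

By exchangeability and the identity $1/u=\int_0^\infty e^{-tu}dt$, the returned state has density
\begin{equation}\label{eq:kernel}
q_N(x'|x)=\pi(x')\,h_N(w(x')),\qquad
h_N(w)\coloneqq\E\frac{N}{w+W_1+\dots+W_{N-1}}=N\int_0^\infty e^{-tw}\varphi(t)^{N-1}dt .
\end{equation}
Pointwise statements always refer to this version of the density. It suffices to study $h_N(w)$ for numbers $w>0$.

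\subsection{The First Order Correction}
In this notation, Theorem 1 of \citet{gg} says that if $m_2=\E W^3<\infty$, then for each fixed $w$,
\begin{equation}\label{eq:gg}
h_N(w)=1+\frac{m_1-w}{N}+O(N^{-3/2}).
\end{equation}

\subsection{Batches with Only Small Weights}
No approximation of $h_N$ by a polynomial in $w$ can hold uniformly near $w=0$ in general. For example, if $\Pr(W<u)$ decays like $1/\log(1/u)$ as $u\to0$, then $h_N(w)\to\infty$ as $w\to0$ for every $N$. The cause is the rare batch in which all weights are small, but a candidate must still be chosen.

To separate this effect, let $M$ be the unique number with $\E e^{-V/M}=1/2$. It is a typical weight under the target. It is always finite, and Jensen's inequality gives $M\le m_1/\log2$. Define
\[
\rho_N(w)\coloneqq N\int_{1/M}^\infty e^{-tw}\varphi(t)^{N-1}dt .
\]
For $t\le 1/M$ we have $-\varphi'(t)\ge1/2$, and hence $\varphi(t)\le1-t/2\le e^{-t/2}$. It follows that
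\begin{equation}\label{eq:rho}
0\le\rho_N(w)\le\frac Nw\,e^{-(N-1)/(2M)},\qquad \E\rho_N(V)=\varphi(1/M)^N\le e^{-N/(2M)} .
\end{equation}
So this part of the kernel is exponentially small at each point, and has exponentially small total mass.

\section{Corrections of Every Order}
In this section we expand the kernel in powers of $1/N$ and find where the expansion must stop. Proofs for this and the following sections are in Appendix \ref{app:proofs}.

When $m_j<\infty$, the $j$th coefficient is
\begin{equation}\label{eq:D}
D_j(w)\coloneqq\lim_{t\downarrow0}\left(\frac{\varphi(t)}{\mu(t)}\frac{d}{dt}\right)^{j}\frac{e^{-tw}}{\mu(t)} .
\end{equation}
It is a polynomial in $w,m_1,\dots,m_j$ with integer coefficients, of degree $j$ in $w$. The first three are
\[
D_0=1,\qquad D_1=m_1-w,\qquad D_2=w^2-m_2+(3m_1-1)(m_1-w).
\]
Denote the error after order $k$ by
\[
\Err_{k,N}(w)\coloneqq h_N(w)-\sum_{j=0}^k\frac{D_j(w)}{N^j}.
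\]
Note that $\E|\Err_{k,N}(V)|$ is the $L^1$ distance between $q_N(\cdot|x)$ and its approximation, that is, twice their total variation distance. We measure this error using the truncated moments
\[
\lambda_k(u)\coloneqq\frac{u^{k+1}}{1+u},\qquad
\Lambda_k(N)\coloneqq\E\lambda_k(V/N)=\frac1{N^k}\,\E\frac{V^{k+1}}{N+V}.
\]
If $m_k<\infty$, then dominated and monotone convergence give
\begin{equation}\label{eq:Lam}
N^k\Lambda_k(N)\to0,\qquad N^{k+1}\Lambda_k(N)\uparrow m_{k+1}\in(0,\infty].
\end{equation}

\subsection{Quality of the Expansion}

\begin{theorem}[Order $k$ correction to $q_N(x'|x)$]\label{thm:upper}
For every integer $k\ge0$ there is a constant $C_k$, depending only on $k$, with the following property. If $m_k<\infty$, then for all $N\ge1$ and $w>0$,
\begin{align}
\big|\Err_{k,N}(w)-\rho_N(w)\big|&\le C_k\big(\Lambda_k(N)+\lambda_k(w/N)\big),\label{eq:point}\\
\E|\Err_{k,N}(V)|&\le C_k\Lambda_k(N).\label{eq:L1}
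\end{align}
In particular, the error is $o(N^{-k})$ at each point and in total variation.
\end{theorem}

Thus the first order correction needs only $\chi^2<\infty$. The third moment assumed in \eqref{eq:gg} already gives the whole second order term:
\[
h_N(w)=1+\frac{D_1(w)}{N}+\frac{D_2(w)}{N^2}+o(N^{-2}).
\]
More generally, if $m_{k+1}<\infty$ then the leading part of $\Err_{k,N}$ is given by Theorem \ref{thm:upper} at order $k+1$. The next theorem handles every other case. It assumes no regularity of the tail of the weights.

\begin{theorem}[Exact size of the remainder, short version]\label{thm:exact}
Let $k\ge0$ be an integer with $m_k<\infty$ and $m_{k+1}=\infty$. Then, for each $w>0$, as $N\to\infty$,
\begin{equation}\label{eq:exact}
\Err_{k,N}(w)\sim(-1)^k\Lambda_k(N),\qquad \E|\Err_{k,N}(V)|\sim2\Lambda_k(N).
\end{equation}
\end{theorem}

A version which is uniform in $w$ is stated in the appendix. For $k=0$ the theorem says that whenever $\chi^2=\infty$, the total variation distance from $q_N(\cdot|x)$ to $\pi$ is asymptotic to $\E[V/(N+V)]$.

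\subsection{Necessary and Sufficient Conditions}
Together, the two theorems determine which error rates are possible, even if the coefficients may be chosen freely.

\begin{corollary}[Characterization of every rate]\label{cor:iff}
Fix a real $\gamma>0$ and a state $x'$, and let $k=\lceil\gamma\rceil-1$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a polynomial $Q$ with $q_N(x'|x)=Q(1/N)+O(N^{-\gamma})$.
\item[(b)] $m_k<\infty$ and $\E|\Err_{k,N}(V)|=O(N^{-\gamma})$.
\item[(c)] Either $\gamma$ is an integer and $m_\gamma<\infty$, or $\gamma$ is not an integer and $\Pr(V>v)=O(v^{-\gamma})$.
\end{enumerate}
When they hold, $\Err_{k,N}(w)=O(N^{-\gamma})$ for every $w>0$.
\end{corollary}

With Theorem \ref{thm:upper}, this shows that for integer $k\ge1$ an expansion with error $o(N^{-k})$ exists exactly when $\E W^{k+1}<\infty$. Taking $\gamma=3/2$ shows that \eqref{eq:gg} holds exactly when $\Pr(V>v)=O(v^{-3/2})$. As $\Pr(V>v)=\E[W;W>v]$, this is the same as $\Pr(W>v)=O(v^{-5/2})$.

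\subsection{An Example}
Take $\pi(y)=e^{-y}$ and $p(y|x)=\theta e^{-\theta y}$ on $y>0$, with $\theta>1$. This is a standard case of a proposal which under-covers its target \citep[Example 1]{djkw}. With $\gamma=1/(\theta-1)$, one has $\Pr(V>v)=(\theta v)^{-\gamma}$ for $v\ge1/\theta$, so
\[
\Lambda_k(N)=\frac{\gamma}{(\theta N)^{\gamma}}\int_{1/(\theta N)}^\infty\frac{u^{k-\gamma}}{1+u}\,du .
\]
There are four regimes:
\begin{enumerate}
\item For $\theta<3/2$ the weights have a third moment, and $\Err_{1,N}(w)=D_2(w)N^{-2}+o(N^{-2})$.
\item For $\theta=3/2$, $\Err_{1,N}(w)\sim-\frac89N^{-2}\log N$.
\item For $3/2<\theta<2$, $\Err_{1,N}(w)\sim-\gamma\,\Gamma(2-\gamma)\Gamma(\gamma-1)(\theta N)^{-\gamma}$. Hence \eqref{eq:gg} holds up to $\theta=5/3$ and fails beyond it.
\item For $\theta\ge2$ there is no correction of order $1/N$.
\end{enumerate}

\section{An Expansion Without Moment Assumptions}
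Corollary \ref{cor:iff} limits expansions in powers of $1/N$. In this section we pass that limit by using different terms. Start from the approximation in which the $N-1$ competitors of a candidate all have weight exactly $1$. Then correct it by letting one competitor be random, then two, and so on.

Explicitly, for $N\ge2$ and $w>0$ put $n\coloneqq N-1$ and $a\coloneqq n+w$, and for $0\le j\le n$ define
\begin{equation}\label{eq:c}
c_j\coloneqq\binom nj\sum_{i=0}^j(-1)^{j-i}\binom ji\,\E\frac{a}{a+\sum_{l=1}^i(W_l-1)} .
\end{equation}
The term $c_j$ is always finite and involves only $j$ random weights, however large $N$ is. We have $c_0=1$, and the first correction is
\[
\varepsilon\coloneqq c_1=\frac na\,\E\frac{(W-1)^2}{a+W-1}.
\]

\begin{theorem}[Moment-free expansion of $q_N(x'|x)$]\label{thm:free}
For every proposal and target, every $N\ge2$, $w>0$ and $1\le k\le n$, define $r_k$ by
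\[
h_N(w)=\frac{N}{N-1+w}\big(c_0+\dots+c_{k-1}+r_k\big).
\]
Then
\begin{gather}
c_k\le r_k\le2^{2k+1}c_k+\frac aN\rho_N(w),\label{eq:r}\\
\prod_{i=0}^{k-1}\Big(1-\frac in\Big)\,\varepsilon^k\;\le\; c_k\;\le\;\frac{(2k-1)!!}{(1-k/a)^{2k+1}}\,\varepsilon^k.\label{eq:ck}
\end{gather}
Moreover, $\varepsilon\to0$ uniformly in $w$ as $N\to\infty$, and $\varepsilon\le\chi^2/(N-2)$ for $N\ge3$.

If the proposal and target are different distributions, then for fixed $k$ and $w$,
\begin{equation}\label{eq:limits}
1\le\liminf_{N\to\infty}\frac{r_k}{\varepsilon^k}\le\limsup_{N\to\infty}\frac{r_k}{\varepsilon^k}\le(2k-1)!!.
\end{equation}
Every number in $[1,(2k-1)!!]$ is the limit of $r_k/\varepsilon^k$ for some proposal and target.
\end{theorem}

Every truncation is therefore a lower bound on the kernel. Up to $\rho_N$, its error is comparable to the first omitted term. For instance, taking $k=2$ and $N\ge5$ gives
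\[
h_N(w)=\frac{N}{N-1+w}\big(1+\varepsilon+O(\varepsilon^2)\big)+O(\rho_N(w))
\]
with absolute constants. If $\chi^2<\infty$, this one correction has error $O(N^{-2})$. By Corollary \ref{cor:iff}, no polynomial in $1/N$ achieves that without a third moment. The theorem also covers the fourth regime of the example, where $\chi^2=\infty$.

\section{Estimators and Chains}
The results so far describe one resampling step. We now apply them to weighted averages over a batch and to repeated steps.

\subsection{Self-Normalized Importance Sampling}
The estimator $\hat f_N\coloneqq\sum_iw(X_i)f(X_i)/\sum_iw(X_i)$ has mean $\int f\,q_N(\cdot|x)$ whenever this integral exists. We write $\pi(f)=\int f\pi$, and center $f$ without loss of generality.

\begin{corollary}[Bias to every order]\label{cor:bias}
Let $k\ge1$, $\pi(|f|(1+w^k))<\infty$, $\pi(f)=0$ and $m_{k-1}<\infty$. Suppose that $f$ is integrable under $q_{N_0}(\cdot|x)$ for some $N_0$. Then
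\[
\E\hat f_N=\sum_{j=1}^k\frac{\pi\big(f\,\widetilde D_j(w)\big)}{N^j}+o(N^{-k}),
\]
where $\widetilde D_j$ is the polynomial $D_j$ with the terms not containing $w$ removed. It involves only $w,m_1,\dots,m_{j-1}$. The integrability condition under $q_{N_0}$ follows from the others if $\E W^{-\eta}<\infty$ for some $\eta>0$.
\end{corollary}

For $k=1$ the condition $m_0<\infty$ is automatic, and we get $N\E\hat f_N\to-\pi(fw)$. \citet[Theorem 2.1]{djkw} prove this limit assuming that $|w^2f|^{1+\delta}$ and $w^{-\eta}$ are integrable under the proposal for some $\delta,\eta>0$. Corollary \ref{cor:bias} allows $\delta=0$, and replaces the inverse moment by the existence of the mean of $f$ at the resampled point for one batch size.

\subsection{The DME Chain}\label{sec:chain}
DME feeds each resampled state back into the proposal. Since the constant in Theorem \ref{thm:upper} does not depend on the proposal, the expansion can be iterated. Assume $p(y|x)$ is jointly measurable, and write $w_x$, $V_x$ and $D_{j,x}$ to show the dependence on $x$. Define the signed kernels $K_j(x,dy)\coloneqq D_{j,x}(w_x(y))\pi(y)dy$.

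\begin{corollary}[Law of the chain]\label{cor:chain}
Let $k\ge1$ and suppose that the family $\{V_x^k\}_x$ is uniformly integrable. For large $N$, the kernel $q_N$ has a unique stationary law. This law, and the law of the chain after any $i\ge k+1$ steps, both equal
\[
\pi+\sum_{j=1}^k\frac1{N^j}\sum_{\substack{r\ge1,\ j_1,\dots,j_r\ge1\\ j_1+\dots+j_r=j}}\pi K_{j_1}\cdots K_{j_r}+o(N^{-k})
\]
in total variation, uniformly in $i$ and in the initial law.
\end{corollary}

The first correction is $\pi K_1/N$. Running the chain therefore averages the one-step bias over $x\sim\pi$. This averaging is complete after two steps, and further steps do not reduce the first order bias.

\section{Related Work}
The first order term has been derived several times. Before \citet{gg}, \citet{skare} described the pointwise relative error of the SIR density and modified the resampling probabilities to reduce it. \citet{agapiou} bound the bias for bounded test functions by a multiple of $m_1/N$. \citet{djkw} give the limit of the rescaled bias for unbounded weights and test functions, as well as upper bounds on the error when the weights have fewer than two moments. \citet{shin} give the first order term in total variation for bounded weights. To our knowledge, earlier work does not contain the expansion to every order under minimal moments, its converse, or the two-sided bounds of Theorem \ref{thm:free}.

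A separate line of work changes the selection rule. \citet{shin} and \citet{kurennoy} show that a race with uniform clocks, or equivalently independent Metropolis--Hastings, is never farther from the target than SIR. Our results concern SIR itself, which is the rule used in DME and in soft best-of-$n$ sampling \citep{verdun}. The bound $h_N(w)\ge N/(N-1+w)$, which is the crudest truncation in Theorem \ref{thm:free}, is a known consequence of Jensen's inequality and is used by \citet{verdun}.

Our tools are classical. Writing an inverse moment through a Laplace transform, as in \eqref{eq:kernel}, goes back at least to \citet{cressie}. \citet{znidaric} expands inverse moments in terms of central moments, and \citet{ladoucette} studies ratios of sums under regular variation. The change of variables in our proofs is the usual reduction of Laplace's method to Watson's lemma \citep{olver}, and Lemma \ref{lem:cross} is a case of the crossing argument of \citet{karlin}. Describing a remainder by a truncated moment, and deducing converse results from it, parallels the leading term approach to the central limit theorem \citep{hall}.

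\section{Discussion}
Each additional moment of the weights gives exactly one more power of $1/N$ in the expansion of the resampling kernel. Once the moments run out, the next term is $(-1)^k\Lambda_k(N)$, and higher accuracy remains available through the terms $c_j$.

The results have some limitations. The constants $C_k$ in Theorem \ref{thm:upper} are not optimized. Also, although the finite sample bounds hold for every batch size, they are small only when $N$ is large compared with $M$. DME with a sharply peaked target and a small batch may well have $N\ll M$. Our expansions do not explain its search performance in that regime.

\newpage
\appendix
\section{Proofs}\label{app:proofs}
Throughout, $\tau$ is an exponential random variable with mean one. We use without comment that $\lambda_k$ is increasing, and that for $u,z>0$,
\[
\frac{u}{1+u}\le1-e^{-u}\le\min(1,u)\le\frac{2u}{1+u},\qquad \lambda_k(zu)\le(1+z)^{k+1}\lambda_k(u).
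\]

\subsection{A Change of Variables}
The map $t\mapsto s=-\log\varphi(t)$ is an increasing bijection of $[0,\infty)$. Its inverse $t(s)$ satisfies $t'(s)=e^{-s}/\mu(t(s))$, so $\frac d{ds}=\frac{\varphi}{\mu}\frac d{dt}$. Define
\[
G_w(s)\coloneqq\frac{e^{-wt(s)}}{\mu(t(s))},\qquad s_0\coloneqq-\log\varphi(1/M)\ge\frac1{2M}.
\]
Substituting in \eqref{eq:kernel} gives
\begin{equation}\label{eq:borel}
h_N(w)-\rho_N(w)=N\int_0^{s_0}e^{-Ns}G_w(s)\,ds=\E\big[G_w(\tau/N)\mathbf 1\{\tau/N\le s_0\}\big].
\end{equation}
The advantage of this form is that $G_w$ does not depend on $N$. For $0\le s\le s_0$ we have
\begin{equation}\label{eq:ts}
\tfrac12\le\mu(t(s))\le1,\qquad s\le t(s)\le2s,
\end{equation}
where $s\le t(s)$ is Jensen's inequality $\varphi(t)\ge e^{-t}$, and $t(s)\le 2s$ follows from $t'\le2$.

Next we describe the derivatives of $G_w$. Abbreviate $t=t(s)$ and $\mu=\mu(t)$, and let $\mu_j=\E[V^je^{-tV}]$. Call
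\begin{equation}\label{eq:mono}
T(s)=e^{-\ell s}\,\mu^{-\kappa}\,w^{i}e^{-wt}\,\mu_{i_1}\cdots\mu_{i_r},\qquad \ell=i+i_1+\dots+i_r,
\end{equation}
a \emph{monomial of degree $\ell$}, where $i,r\ge0$ and $\kappa,i_1,\dots,i_r\ge1$ are integers. For $s>0$,
\begin{equation}\label{eq:rules}
\frac{d}{ds}\big(w^ie^{-wt}\big)=-\frac{e^{-s}}{\mu}w^{i+1}e^{-wt},\qquad
\frac{d\mu_j}{ds}=-\frac{e^{-s}}{\mu}\mu_{j+1},\qquad
\frac{d\mu^{-\kappa}}{ds}=\kappa e^{-s}\mu^{-\kappa-2}\mu_1 .
\end{equation}
By induction, $G_w^{(j)}$ is a finite integer combination of monomials of degree at most $j$. The coefficients and exponents depend only on $j$. If $m_k<\infty$, then $\mu_1,\dots,\mu_k$ are continuous at zero. Hence $G_w\in C^k[0,\infty)$, and by \eqref{eq:D},
\[
G_w^{(j)}(0)=D_j(w),\qquad 0\le j\le k.
\]
This also shows that $D_j$ is a polynomial in $w,m_1,\dots,m_j$. For example, $G_w'=e^{-s}e^{-wt}(\mu^{-3}\mu_1-\mu^{-2}w)$ gives $D_1$, and one more differentiation gives $D_2$.

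Let $P_w(s)\coloneqq\sum_{j\le k}D_j(w)s^j/j!$ and $H_w(s)\coloneqq G_w(s)\mathbf 1\{s\le s_0\}-P_w(s)$. As $\E\tau^j=j!$, equation \eqref{eq:borel} becomes
\begin{equation}\label{eq:H}
\Err_{k,N}(w)-\rho_N(w)=\E H_w(\tau/N).
\end{equation}

\subsection{The Expansion in Powers of $1/N$}

\begin{proof}[Proof of Theorem \ref{thm:upper}, Order $k$ correction to $q_N(x'|x)$]
In this proof $C$ depends only on $k$ and may change from line to line. We will show that for all $s>0$ and $w>0$,
\begin{equation}\label{eq:Hbound}
|H_w(s)|\le C\big(\lambda_k(sw)+\E\lambda_k(sV)\big).
\end{equation}
Let $V_0,\dots,V_k$ be independent copies of $V$, and let $U\coloneqq\max(1,w,V_0,\dots,V_k)$.

First suppose $s\le s_0$. Take a monomial \eqref{eq:mono} occurring in $G_w^{(k)}$. It has $r\le\ell\le k$, and can be written as
\[
T(s)=A(s)\,\E\big[J\,e^{-t(w+V_1+\dots+V_r)}\big],\qquad A(s)=e^{-\ell s}\mu^{-\kappa},\qquad J=w^iV_1^{i_1}\cdots V_r^{i_r}\le U^k .
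\]
By \eqref{eq:ts},
\[
|A(s)-1|\le(1-e^{-\ell s})+(\mu^{-\kappa}-1)\le C\,\E\min\big(1,s\max(1,V_0)\big).
\]
Since $J$ is independent of $V_0$, this gives
\[
|T(s)-T(0)|\le|A(s)-1|\,\E J+\E\big[J\big(1-e^{-t(w+V_1+\dots+V_r)}\big)\big]\le C\,\E\big[U^k\min(1,sU)\big].
\]
The right side increases with $s$. Summing over the monomials and applying Taylor's theorem,
\[
|H_w(s)|\le\frac{s^k}{k!}\sup_{u\le s}\big|G_w^{(k)}(u)-G_w^{(k)}(0)\big|\le C\,\E\lambda_k(sU).
\]

Now suppose $s>s_0$. A monomial of degree at most $j$ has $T(0)\le\E U^j$, so
\[
|H_w(s)|=|P_w(s)|\le C\sum_{j=0}^k\E(sU)^j\le C\big(1+\E\lambda_k(sU)\big).
\]
To absorb the $1$, note that $\frac12=\E[1-e^{-V/M}]\le\frac14+\Pr(V>M/4)$, and thus
\begin{equation}\label{eq:quartile}
\Pr(V>M/4)\ge1/4.
\end{equation}
As $s>1/(2M)$, this yields $\E\lambda_k(sU)\ge\lambda_k(1/8)/4$. Therefore $|H_w(s)|\le C\E\lambda_k(sU)$ in this case too.

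It remains to replace $U$. We have
\[
\E\lambda_k(sU)\le\lambda_k(s)+\lambda_k(sw)+(k+1)\E\lambda_k(sV).
\]
The function $u\lambda_k(u)=u^k\cdot\frac{u^2}{1+u}$ is convex, being a product of nonnegative nondecreasing convex functions. Jensen's inequality thus gives $\lambda_k(s)\le\E[W\lambda_k(sW)]=\E\lambda_k(sV)$. This proves \eqref{eq:Hbound}.

Putting $s=\tau/N$ in \eqref{eq:Hbound}, and using \eqref{eq:H} and $\E(1+\tau)^{k+1}<\infty$, proves \eqref{eq:point}. Integrating \eqref{eq:point} over the law of $V$ and using \eqref{eq:rho} gives
\[
\E|\Err_{k,N}(V)|\le C\Lambda_k(N)+e^{-N/(2M)}.
\]
Let $u=M/(4N)$. The last term is $e^{-1/(8u)}$, while $\Lambda_k(N)\ge\lambda_k(u)/4$ by \eqref{eq:quartile}. The ratio $e^{-1/(8u)}/\lambda_k(u)$ is bounded on $(0,\infty)$, which proves \eqref{eq:L1}. The final claim follows from \eqref{eq:rho} and \eqref{eq:Lam}.
\end{proof}

We now state the uniform form of Theorem \ref{thm:exact}.

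\begin{fulltheorem}[Exact size of the remainder]
Let $k\ge0$ be an integer with $m_k<\infty$ and $m_{k+1}=\infty$. There is a sequence $\eta_N\to0$, depending on the law of $V$, such that for all $w>0$,
\begin{equation}\label{eq:uniform}
\Big|\Err_{k,N}(w)-\rho_N(w)-(-1)^k\big(\Lambda_k(N)-\lambda_k(w/N)\big)\Big|\le\eta_N\big(\Lambda_k(N)+\lambda_k(w/N)\big).
\end{equation}
Moreover, \eqref{eq:exact} holds.
\end{fulltheorem}

\begin{proof}[Proof of Theorem \ref{thm:exact}, Exact size of the remainder]
Define
\[
b_w(s)\coloneqq w^k(1-e^{-sw}),\qquad b(s)\coloneqq\E b_V(s).
\]
Monotone convergence gives $b(s)/s\to m_{k+1}=\infty$ as $s\downarrow0$. The main step is to show that, as $s\downarrow0$,
\begin{equation}\label{eq:claim}
G_w^{(k)}(s)-G_w^{(k)}(0)=(-1)^k\big(b(s)-b_w(s)\big)+o(1)\big(b(s)+b_w(s)\big).
\end{equation}
In limits as $s\downarrow0$, the symbols $o$ and $O$ may depend on the law of $V$ but are uniform in $w$.

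The functions $b_w$ are increasing, concave and zero at zero. So $b_w(s)\le b_w(t)\le(t/s)b_w(s)$, and the same holds for $b$. Since $t(s)/s\to t'(0)=1$, it suffices to prove \eqref{eq:claim} with $b(t)-b_w(t)$ in place of $b(s)-b_w(s)$. For $k=0$ this follows from the identity $G_w(s)-1=(b(t)-b_w(t))/\mu$.

Let $k\ge1$. By \eqref{eq:rules} and induction from the formula for $G'_w$, the part of $G_w^{(k)}$ which contains a factor $w^k$ or $\mu_k$ is exactly
\begin{equation}\label{eq:top}
(-1)^ke^{-ks}e^{-wt}\big(\mu^{-k-1}w^k-\mu^{-k-2}\mu_k\big).
\end{equation}
As $m_k<\infty$, we have $\mu=1+O(s)$ and $\mu_j=m_j+O(s)$ for $j<k$. Also $w^i(1-e^{-wt})\le tw^{i+1}$. Hence every other monomial of $G_w^{(k)}$ differs from its value at zero by $O(s(1+w^k))$. For the two terms in \eqref{eq:top},
\begin{align*}
e^{-ks}\mu^{-k-1}w^ke^{-wt}-w^k&=-b_w(t)+O(sw^k),\\
e^{-ks}\mu^{-k-2}e^{-wt}\mu_k-m_k&=-b(t)+O(s(1+w)).
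\end{align*}
Altogether,
\[
G_w^{(k)}(s)-G_w^{(k)}(0)=(-1)^k\big(b(t)-b_w(t)\big)+O\big(s(1+w^k)\big).
\]
To see that the last term is negligible, fix $L\ge1$. For $w\le L$ we have $s(1+w^k)/b(s)\le(1+L^k)s/b(s)\to0$. For $w>L$,
\[
\frac{s(1+w^k)}{b_w(s)}\le\frac{2(1+sw)}{w}\le2\Big(s+\frac1L\Big).
\]
Letting $s\downarrow0$ and then $L\to\infty$ proves \eqref{eq:claim}.

Let $B_w$ and $B$ be the $k$-fold integrals from zero of $b_w$ and $b$. Integrating \eqref{eq:claim} $k$ times shows the following: for each $\eta>0$ there is $s_1\in(0,s_0]$ such that, for all $w$ and all $s\le s_1$,
\[
\big|H_w(s)-(-1)^k(B(s)-B_w(s))\big|\le\eta\big(B(s)+B_w(s)\big).
\]
For $s>s_1$, the left side is at most $C(\lambda_k(sw)+\E\lambda_k(sV))$. This follows from \eqref{eq:Hbound} and $B_w(s)\le s^kb_w(s)\le2\lambda_k(sw)$.

For $g\ge0$, Tonelli's theorem gives $\E\int_0^{\tau/N}g=N^{-1}\E g(\tau/N)$. Therefore
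\[
\E B_w(\tau/N)=N^{-k}\,\E b_w(\tau/N)=\lambda_k(w/N),\qquad \E B(\tau/N)=\Lambda_k(N).
\]
By \eqref{eq:H}, the left side of \eqref{eq:uniform} is thus at most
\[
\Big(\eta+C\,\E\big[(1+\tau)^{k+1};\tau>Ns_1\big]\Big)\big(\Lambda_k(N)+\lambda_k(w/N)\big).
\]
The expectation tends to zero and $\eta$ is arbitrary, which proves \eqref{eq:uniform}.

Finally, $N^{k+1}\Lambda_k(N)\to\infty$ by \eqref{eq:Lam}. So for fixed $w$, each of $\lambda_k(w/N)$, $\rho_N(w)$ and $\E\rho_N(V)$ is $o(\Lambda_k(N))$. This gives the first part of \eqref{eq:exact}. For the second, the random variable $Z_N=1-\lambda_k(V/N)/\Lambda_k(N)$ has mean zero, is at most $1$, and tends to $1$ pointwise. Thus $\E|Z_N|=2\E\max(Z_N,0)\to2$. Integrating \eqref{eq:uniform} over the law of $V$ gives $\E|\Err_{k,N}(V)|=\Lambda_k(N)(\E|Z_N|+o(1))$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}, Characterization of every rate]
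Assume (c). Then $m_k<\infty$ because $k<\gamma$. We claim that $\Lambda_k(N)=O(N^{-\gamma})$. For integer $\gamma$ this is \eqref{eq:Lam}. Otherwise $-1<k-\gamma<0$, and
\[
\Lambda_k(N)=\int_0^\infty\lambda_k'(u)\Pr(V>Nu)\,du\le O(N^{-\gamma})\int_0^\infty\frac{u^{k-\gamma}}{1+u}\,du=O(N^{-\gamma}).
\]
Theorem \ref{thm:upper} now gives (a), (b) and the last sentence of the corollary.

For the converses, note that (c) holds if $m_{k+1}<\infty$, by Markov's inequality. So suppose $m_{k+1}=\infty$, and let $j\le k$ be the largest integer with $m_j<\infty$. We show that each of (a) and (b) implies
\begin{equation}\label{eq:conv}
\Lambda_j(N)=O(N^{-\gamma}).
\end{equation}
Under (b), $j=k$ and \eqref{eq:conv} follows from Theorem \ref{thm:exact}. Under (a), Theorem \ref{thm:exact} gives a polynomial $\widetilde Q$ with
\[
(1+o(1))\Lambda_j(N)=\widetilde Q(1/N)+O(N^{-\gamma}).
\]
As $\Lambda_j(N)=o(N^{-j})$ and $\gamma>j$, we have $\widetilde Q(1/N)=o(N^{-j})$. Being a polynomial in $1/N$, it is then $O(N^{-j-1})$, which is $o(\Lambda_j(N))$. This proves \eqref{eq:conv}.

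Since $N^{j+1}\Lambda_j(N)\to\infty$, \eqref{eq:conv} forces $j<\gamma<j+1$, so $\gamma$ is not an integer. Finally, $\Pr(V>N)\le2\Lambda_j(N)=O(N^{-\gamma})$, which gives (c) by monotonicity of the tail.
\end{proof}

\subsection{The Moment-Free Expansion}
We need one classical comparison, whose short proof is included.

\begin{lemma}\label{lem:cross}
Let $k\ge1$, and let $f,g:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $f/g$ nonincreasing. If $f(\tau)$ and $g(\tau)$ have finite $k$th moments, then
\[
\frac{\E [f(\tau)^k]}{(\E f(\tau))^k}\le\frac{\E [g(\tau)^k]}{(\E g(\tau))^k}.
\]
\end{lemma}
\begin{proof}
Rescale so that $\E f(\tau)=\E g(\tau)$. By continuity there is a point where $f$ and $g$ take a common value $z$. To its left $g\le f\le z$, and to its right $z\le f\le g$. In both cases $f^k-g^k\le kz^{k-1}(f-g)$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}, Moment-free expansion of $q_N(x'|x)$]
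Let $Y=W-1\ge-1$. If $Y=0$ almost surely, then $r_k=c_k=\varepsilon=0$ and there is nothing to prove. Otherwise, define
\[
\psi(t)\coloneqq e^t\varphi(t)-1=\E\big[e^{-tY}-1+tY\big].
\]
This function is convex, with $\psi(0)=0$ and $0<\psi(t)\le e^t$ for $t>0$. Hence $\psi(t)$ and $\psi(t)/t$ are nondecreasing. By Taylor's formula,
\begin{equation}\label{eq:psi}
\frac{\psi(t)}{t^2e^t}=\E\Big[Y^2\int_0^1(1-u)e^{-t(1+uY)}du\Big]\quad\text{is nonincreasing in }t,
\end{equation}
because $1+uY\ge0$.

For $0\le i\le n$, integrating first over $\tau$ shows that
\[
\E\big[(1+\psi(\tau/a))^i\big]=\E\frac{a}{a+\sum_{l=1}^i(W_l-1)} .
\]
By the binomial theorem, \eqref{eq:c} and \eqref{eq:kernel} therefore become
\begin{equation}\label{eq:cpsi}
c_j=\binom nj\E\big[\psi(\tau/a)^j\big],\qquad \frac aNh_N(w)=\E\big[(1+\psi(\tau/a))^n\big]=\sum_{j=0}^nc_j .
\end{equation}
The stated formula for $\varepsilon=c_1$ follows from $\frac a{a+Y}=1-\frac Ya+\frac{Y^2}{a(a+Y)}$.

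\emph{The remainder.} With $t=\tau/a$, we have $r_k=\E\sum_{j\ge k}\binom nj\psi(t)^j\ge c_k$. For the upper bound we split according to $t$. On $\{t>1/M\}$, bound the sum by $(1+\psi(t))^n$. This contributes exactly $\frac aN\rho_N(w)$. On $\{t\le1/M\}$ we have $1+\psi(t)=e^t\varphi(t)\le e^{t/2}$. Also, \eqref{eq:psi} gives $\psi(t)\le4e^{t/2}\psi(t/2)$. Since $\binom nj\le\binom nk\binom{n-k}{j-k}$ and $nt\le\tau$,
\[
\sum_{j\ge k}\binom nj\psi(t)^j\le\binom nk\psi(t)^k(1+\psi(t))^{n-k}\le4^k\binom nk\psi\Big(\frac{\tau}{2a}\Big)^ke^{\tau/2}.
\]
For $g\ge0$, a change of variables gives $\E[g(\tau/2)e^{\tau/2}]=2\E g(\tau)$. So the right side has expectation $2\cdot4^kc_k$, which proves \eqref{eq:r}.

\emph{The size of the terms.} The variable $\psi(\tau/a)$ has a finite $k$th moment because $k<a$. Apply Lemma \ref{lem:cross} first with $f(u)=u$ and $g(u)=\psi(u/a)$, and then with $f(u)=\psi(u/a)$ and $g(u)=u^2e^{u/a}$. This gives
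\[
k!\le\frac{\E[\psi(\tau/a)^k]}{(\E\psi(\tau/a))^k}\le\frac{\E[\tau^{2k}e^{k\tau/a}]}{(\E[\tau^2e^{\tau/a}])^k}\le\frac{(2k)!}{2^k(1-k/a)^{2k+1}}.
\]
By \eqref{eq:cpsi}, $\E\psi(\tau/a)=\varepsilon/n$. Multiplying through by $\binom nk(\varepsilon/n)^k$, and using $(2k-1)!!=(2k)!/(2^kk!)$, proves \eqref{eq:ck}.

\emph{The limit.} For $n\ge2$ we have $\varepsilon\le\E[Y^2/(n+Y)]$. The integrand is at most $\min(|Y|,Y^2/(n-1))$. Thus $\varepsilon\le\chi^2/(N-2)$, and $\sup_w\varepsilon\to0$ by dominated convergence. For fixed $w$, Fatou's lemma gives $\liminf N\varepsilon\ge\E Y^2>0$, so $\rho_N(w)=o(\varepsilon^k)$ by \eqref{eq:rho}. Applying \eqref{eq:r} and \eqref{eq:ck} at order $k+1$ then gives
\[
r_k=c_k+r_{k+1}=c_k+o(\varepsilon^k).
\]
Together with \eqref{eq:ck} at order $k$, this proves \eqref{eq:limits}.

\emph{Optimality.} Suppose $\psi$ is regularly varying at zero with index $\alpha\in[1,2]$, so that $\psi(u/a)/\psi(1/a)\to u^\alpha$ as $a\to\infty$. By monotonicity of $\psi$ and \eqref{eq:psi}, this ratio is at most $\max(1,u^2e^{u/(2k)})$ for $a\ge2k$. Dominated convergence in \eqref{eq:cpsi} gives
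\[
\lim_{N\to\infty}\frac{r_k}{\varepsilon^k}=\frac{\Gamma(k\alpha+1)}{k!\,\Gamma(\alpha+1)^k}.
\]
The right side is continuous in $\alpha$. It equals $1$ at $\alpha=1$ and $(2k-1)!!$ at $\alpha=2$. It remains to show that every $\alpha\in[1,2]$ occurs.

If $0<\chi^2<\infty$, then $\psi(t)\sim\chi^2t^2/2$ by \eqref{eq:psi}, so $\alpha=2$. For $1\le\alpha<2$, take the density proportional to $y^{-\alpha-1}(\log y)^{-2}$ on $y>e$, and dilate it to have mean one. Use the result as the proposal $p$, with its support as the state space, and let $\pi(y)=yp(y)$. Then $\Pr(V>v)$ is regularly varying at infinity with index $1-\alpha\in(-1,0]$. For such a tail, Karamata's theorem \citep[Corollary 8.1.7]{bgt} states that
\[
1-\E e^{-tV}\sim\Gamma(2-\alpha)\Pr(V>1/t)\qquad\text{as }t\downarrow0.
\]
Thus $\varphi(t)-1+t=\int_0^t(1-\mu(u))\,du$ is regularly varying at zero with index $\alpha<2$. Since $\psi(t)=e^t(\varphi(t)-1+t)+O(t^2)$, so is $\psi$.
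\end{proof}

\subsection{Estimators and Chains}

\begin{proof}[Proof of Corollary \ref{cor:bias}, Bias to every order]
For $N\ge N_0$, the definition of $\rho_N$ gives
\[
\rho_N(w)\le\frac N{N_0}\varphi(1/M)^{N-N_0}h_{N_0}(w).
\]
Hence $\pi(|f|\rho_N(w))$ is exponentially small. As $G_w\le2$ on $[0,s_0]$, Fubini's theorem and \eqref{eq:borel} give
\[
\E\hat f_N=\E\big[F(\tau/N)\mathbf 1\{\tau/N\le s_0\}\big]+o(N^{-k}),\qquad
F(s)\coloneqq\pi\big(fe^{-wt(s)}\big)\cdot\frac1{\mu(t(s))}.
\]
Since $\E W^k=m_{k-1}<\infty$, both $\varphi$ and $t(\cdot)$ are $C^k$ on $[0,\infty)$. The first factor of $F$ is therefore $C^k$, by the moment assumption on $f$, and it vanishes at zero. The second factor is $C^{k-1}$. Multiplying their Taylor expansions gives an expansion of $F$ with error $o(s^k)$.

Its coefficients are given by Leibniz's rule, omitting the term in which all derivatives fall on $1/\mu$. In the formula for $D_j(w)=G_w^{(j)}(0)$, that term is exactly the part not containing $w$, and the other terms involve no moment beyond $m_{j-1}$. Thus
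\[
F(s)\mathbf 1\{s\le s_0\}=\sum_{j=1}^k\pi\big(f\widetilde D_j(w)\big)\frac{s^j}{j!}+s^k\xi(s),
\]
where $\xi$ is bounded on $(0,\infty)$ and $\xi(s)\to0$ as $s\downarrow0$. The expansion follows by putting $s=\tau/N$ and using dominated convergence.

For the last claim, the inequality of arithmetic and geometric means gives $h_{n+1}(w)\le\frac{n+1}n(\E W^{-1/n})^n$ for all $w$. This bound is finite once $n\ge1/\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chain}, Law of the chain]
For a signed kernel $K$, let $\|K\|=\sup_x\int|K(x,dy)|$. This norm is submultiplicative. Uniform integrability gives $\sup_x\E V_x^k<\infty$, so $\|K_j\|<\infty$ for $j\le k$. It also gives $\sup_x\E[V_x^{k+1}/(N+V_x)]\to0$. By \eqref{eq:L1}, the kernel $\Delta(x,dy)\coloneqq(q_N(y|x)-\pi(y))dy$ therefore satisfies
\begin{equation}\label{eq:Delta}
\Big\|\Delta-\sum_{j=1}^kN^{-j}K_j\Big\|=o(N^{-k}).
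\end{equation}
In particular, $\|\Delta\|=O(1/N)$.

Let $\nu_i$ be the law after $i$ steps. Then $\nu_{i+1}=\pi+\nu_i\Delta$, so
\[
\nu_i=\sum_{l=0}^{i-1}\pi\Delta^l+\nu_0\Delta^i .
\]
Once $\|\Delta\|\le1/2$, this converges in total variation to $\sum_{l\ge0}\pi\Delta^l$ for every $\nu_0$. The limit is hence the unique stationary law. Both the limit and every $\nu_i$ with $i\ge k+1$ lie within $3\|\Delta\|^{k+1}=O(N^{-k-1})$ of $\sum_{l\le k}\pi\Delta^l$. Substituting \eqref{eq:Delta} into this finite sum and collecting powers of $1/N$ gives the result.
\end{proof}

\end{document}
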